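# Near-Optimal Continual Finite-Sum Minimization without Strong Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed model should remain a near-minimizer of its training loss while the training set changes. Mavrothalassitis et al. (2024) studied the gradient complexity of this task for strongly convex losses and left open what happens beyond strong convexity. We settle the convex case up to logarithmic factors. For smooth convex losses, $\tilde O(\epsilon^{-2})$ gradient evaluations in total keep the model $\epsilon$-optimal on every prefix of an adversarial stream. This is the cost of a single run of SGD, whereas periodic retraining costs $\tilde O(\epsilon^{-3})$. The method estimates gradient differences on a dyadic tree, and it also handles deletions. We prove a lower bound for all randomized algorithms that matches in the stream length, the accuracy, the Lipschitz constant and the smoothness constant. In particular, $\Omega(\epsilon^{-3})$ evaluations are necessary without smoothness. They are also necessary if only the averages are convex. Finally, for bounded non-convex losses, we maintain a stationary point at the cost of one run of SPIDER, up to logarithms.

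## 1 Introduction

Training sets rarely stay fixed. New examples arrive, old ones are withdrawn, and the model is expected to fit the current data at all times. The simplest remedy is to retrain whenever the data have changed appreciably. This paper asks how much of the work of successive trainings can be shared.

Let $S_0=\emptyset,S_1,\dots,S_n$ be finite collections of loss functions. Each $S_t$ is obtained from $S_{t-1}$ by one insertion or one deletion, and $N_t:=|S_t|\ge1$ for $t\geq 1$. After update $t$, we must output an approximate solution $x_t$ of

$$\min_{x\in\mathcal X}\Big\{F_t(x):=\frac1{N_t}\sum_{f\in S_t}f(x)\Big\}.\tag{1}$$

We write $\Delta_t(x):=F_t(x)-\min_{\mathcal X}F_t$. When there are only insertions, $N_t=t$, and the problem is called *continual finite-sum minimization*.

**Definition 1.1.** An *oracle call* returns the value and a (sub)gradient, at a point of $\mathcal X$, of one loss that has appeared so far. An algorithm is *$(\epsilon,\delta)$-accurate* if $\Pr[\Delta_t(x_t)>\epsilon]\le\delta$ for every admissible sequence and every $t$. Its *cost* is the largest total number of oracle calls that it makes.

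In our upper bounds, the sizes $N_t$ are fixed in advance but unknown to the algorithm. The losses to be inserted or deleted may depend on earlier outputs. Our lower bounds use oblivious streams of insertions.

**Continual minimization.** Mavrothalassitis et al. (2024) introduced the insertion-only problem. For smooth, strongly convex losses, their method CSVRG costs $\tilde O(n\epsilon^{-1/3}+\epsilon^{-1/2})$. They also ruled out $O(n\epsilon^{-\alpha})$ with $\alpha<1/4$ for linear-span methods, and they named the removal of strong convexity as an open direction. Methods for growing samples (Daneshmand et al., 2016; Jothimurugesan et al., 2018) assume strong convexity and identically distributed data.

For general convex losses, the best approach that we know of is *restarting*: solve (1) again whenever an $\epsilon$ fraction of the data has changed. This multiplies the cost of one solve by about $1/\epsilon$.

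**Variance reduction.** SVRG (Johnson and Zhang, 2013; Xiao and Zhang, 2014) corrects a stored gradient by sampled gradient differences, and bounds their variance by optimality gaps. SARAH (Nguyen et al., 2017) and SPIDER (Fang et al., 2018) chain such corrections. Hierarchies of differences appear in multilevel Monte Carlo (Giles, 2008), private counting (Dwork et al., 2010; Chan et al., 2011), nested and tree-based gradient estimators (Zhou et al., 2018; Asi et al., 2021), and robust streaming (Woodruff and Zhou, 2021).

We use these tools together with one observation. Without strong convexity, the minimizer can cross the whole domain after a small change in the data. Nevertheless, the mean-square change of the *individual gradients* at the minimizer is only linear in the fraction of data that changed. A dyadic hierarchy tracks changes of exactly this size with logarithmic overhead.

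**Contributions.** 1) We propose Dyadic SVRG. For smooth convex losses, it costs $\tilde O(\epsilon^{-2})$ over an entire stream of insertions. Theorem 2.4 gives the bound in terms of all parameters and allows deletions.

2) We prove a matching lower bound for all randomized algorithms, which includes the non-smooth case (Theorem 3.1). The two bounds differ by a factor $O(\log^3(GD/\epsilon))$ that does not depend on $n$. We also show that convexity of the individual losses is necessary for the improvement (Theorem 3.2).

3) For bounded non-convex losses, we maintain an $\epsilon$-stationary point at the one-shot cost of SPIDER, up to logarithms (Theorem 4.2). We do not prove a lower bound for this class.

**Table 1.** Oracle calls for $n\ge1/\epsilon$ insertions. Logarithms and the constants of the function class are omitted.

| Losses | One solve | Restarting | This paper |
|---|---|---|---|
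| Smooth, convex | $\min\{n,\epsilon^{-2}\}$ | $\min\{n\epsilon^{-1},\epsilon^{-3}\}$ | $\Theta(\epsilon^{-2})$ |
| Lipschitz, convex | $\epsilon^{-2}$ | $\epsilon^{-3}$ | $\Theta(\epsilon^{-3})$ |
| Smooth, convex averages only, $n\gtrsim\epsilon^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-3}$ | $\Theta(\epsilon^{-3})$ |
| Smooth, bounded, non-convex | $\min\{\sqrt n\epsilon^{-2},\epsilon^{-3}\}$ | $\min\{\sqrt n\epsilon^{-3},\epsilon^{-4}\}$ | $O(\min\{\sqrt n\epsilon^{-2},\epsilon^{-3}\})$ |

## 2 Dyadic SVRG

We begin with the function class. All norms are Euclidean.

**Assumption 2.1.** The set $\mathcal X\subset\mathbb R^d$ is closed and convex, with diameter at most $D$. Every loss is convex on $\mathbb R^d$, and its subgradients on $\mathcal X$ have norm at most $G$.

**Assumption 2.2.** Every loss has an $L$-Lipschitz gradient on $\mathbb R^d$, where $G/D\le L\le\infty$. The value $L=\infty$ means that no smoothness is assumed.

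The condition $L\ge G/D$ can always be met by enlarging $L$. For $0<\epsilon\le GD$, define

$$M:=\frac{GD}{\epsilon},\qquad \kappa:=\frac{LD^2}{\epsilon}\ge M,$$

$$c(N):=\min\{\sqrt{N\kappa},\,\kappa,\,M^2\},\qquad q(N):=\min\Big\{1,\frac MN\Big\}\,c(N).$$

We will show that $q(N)$ is the amortized cost of one update to a data set of size $N$.

We divide time into *epochs*. An epoch that starts at time $s$, with $N:=N_s$, consists of the $\lceil N/2\rceil$ times $s,s+1,\dots,s+\lceil N/2\rceil-1$. All sizes in the epoch lie in $[N/2,3N/2]$. Let $P_t$ be the uniform distribution on $S_t$. One update changes it by $1/\max\{N_{t-1},N_t\}$ in total variation. Hence, within an epoch,

$$\mathrm{TV}(P_t,P_{t'})\le 2|t-t'|/N.\tag{2}$$

The output changes only at the *checkpoints* $t_k=s+kw$ of the epoch, where $w:=\max\{1,\lfloor N/(8M)\rfloor\}$. Every index satisfies $k<8M$, and the number $K$ of checkpoints is at most $\min\{N,9M\}$. By Lemma A.1, it is enough to find an $\epsilon/2$-optimal point $x^k$ at each checkpoint.

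Suppose that $N>8\kappa$. Then $z_k:=x^{k-1}$ is still $\epsilon$-optimal at time $t_k$. If we know $\nabla F_{t_k}(z_k)$ within $\epsilon/(8D)$, then $\tilde O(\kappa)$ SVRG steps restore accuracy $\epsilon/2$. The obstacle is this gradient, because estimating it from scratch takes about $M^2$ samples.

Instead, we estimate its difference from the gradient $\ell$ checkpoints earlier. Draw $(f,f')$ from a maximal coupling of $P_{t_k}$ and $P_{t_{k-\ell}}$. For insertions, this means drawing $f$ from $S_{t_k}$, keeping $f'=f$ if $f\in S_{t_{k-\ell}}$, and otherwise drawing $f'$ from $S_{t_{k-\ell}}$. The points $z_k$ and $z_{k-\ell}$ may be far apart, but both are $O(\ell\epsilon)$-optimal for $F_{t_k}$. Appendix A deduces that

$$\mathbb E\|\nabla f(z_k)-\nabla f'(z_{k-\ell})\|^2\le11L\epsilon\ell.\tag{3}$$

Thus a difference over $\ell$ checkpoints needs only $\tilde O(\kappa\ell)$ samples. With a single stored gradient, renewed every $\ell$ checkpoints, this gives $M^2/\ell+\kappa\ell$ calls per checkpoint, or $\epsilon^{-5/2}$ in total at best. With all dyadic lengths at once, each length costs $\tilde O(\kappa)$ per checkpoint. This is Algorithm 1.

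For $k\ge1$, let $\ell(k)$ be the largest power of two that divides $k$, and let $p(k):=k-\ell(k)$. Put $\ell(0):=\lceil M\rceil$ and

$$\Lambda:=\ln\frac{27M}{\delta},\quad J:=1+\lceil\log_2 8M\rceil,\quad b:=\lceil1536J\kappa\Lambda\rceil,\quad T:=\lceil4608\kappa\Lambda\rceil,\quad\eta:=\frac1{64L}.$$

> **Algorithm 1: Dyadic SVRG (one epoch)**
>
> 1. At time $t_0$, run projected SGD to obtain $x^0$ with $\Delta_{t_0}(x^0)\le\epsilon/2$, except with probability $e^{-\Lambda}$.
> 2. Set $z_0=x^0$. Let $v_0$ be the average of $\nabla f(z_0)$ over $b\,\ell(0)$ independent draws $f\sim P_{t_0}$.
> 3. At time $t_k$, for $k=1,\dots,K-1$:
>    - Set $z_k=x^{k-1}$ and $p=p(k)$.
>    - Draw $b\,\ell(k)$ independent pairs $(f,f')$ from a maximal coupling of $P_{t_k}$ and $P_{t_p}$.
>    - Let $v_k$ be $v_p$ plus the average of $\nabla f(z_k)-\nabla f'(z_p)$ over these pairs.
>    - Set $y_0=z_k$. For $i=0,\dots,T-1$, draw a fresh $f\sim P_{t_k}$ and set $y_{i+1}=\Pi_{\mathcal X}\big(y_i-\eta(v_k+\nabla f(y_i)-\nabla f(z_k))\big)$.
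>    - Set $x^k=\frac1T\sum_{i=1}^Ty_i$.
> 4. Output $x^k$ from time $t_k$ until the next checkpoint.

**Theorem 2.3.** *Let Assumptions 2.1 and 2.2 hold, and consider an epoch with $N>8\kappa$. With probability at least $1-\delta$, Algorithm 1 satisfies $\Delta_t(x_t)\le\epsilon$ at all times of the epoch. It makes $O(M\kappa J^2\Lambda)$ oracle calls.*

Besides the data, the algorithm needs to store only $O(J)$ vectors. It may query a deleted loss until the end of the current epoch.

### 2.1 Gradient Cost Analysis

The complete method uses Algorithm 1 in epochs with $N>8\kappa$ and $\kappa\le M^2$. In all other epochs, it solves the problem at each checkpoint from scratch, using the cheaper of SGD and Katyusha (Allen-Zhu, 2017).

**Theorem 2.4.** *Under Assumptions 2.1 and 2.2, the complete method is $(\epsilon,\delta)$-accurate, and its cost is*

$$O\Big(\log^2(2M)\,\log\frac{2M}{\delta}\cdot\sum_{t=1}^nq(N_t)\Big).$$

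Replacing $\delta$ by $\delta/n$ makes all outputs $\epsilon$-optimal simultaneously. Since $\Delta_t\le M\epsilon$, taking $\delta=1/M$ gives $\mathbb E\,\Delta_t(x_t)\le2\epsilon$.

For insertions and constant $G,D$, the sum in Theorem 2.4 has the following order.

| | $n\le1/\epsilon$ | $n\ge1/\epsilon$ |
|---|---|---|
| $L$ constant | $n^{3/2}\epsilon^{-1/2}$ | $\epsilon^{-2}\log(2n\epsilon)$ |
| $L=\infty$ | $n\epsilon^{-2}$ | $\epsilon^{-3}\log(2n\epsilon)$ |

**Comparison with CSVRG.** For $\mu$-strongly convex losses and constant $G,L$, Theorem 1 of Mavrothalassitis et al. (2024) gives cost $\tilde O(n\mu^{-1}\epsilon^{-1/3}+\mu^{-5/2}\epsilon^{-1/2})$. To apply it to convex losses, one adds a regularizer with $\mu=\Theta(\epsilon)$. The resulting cost is $\tilde O(n\epsilon^{-4/3}+\epsilon^{-3})$, compared with our $\tilde O(\epsilon^{-2})$.

### 2.2 The Special Case Where $\epsilon=n^{-1/2}$

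This is the scale of the statistical error in convex Lipschitz learning. For smooth losses, such as the logistic loss, Theorem 2.4 gives $\mathrm{polylog}(n)$ amortized calls per insertion. The same holds per update under arbitrary insertions and deletions, as long as the data set has size $\Theta(n)$. Restarting uses about $\sqrt n$ calls per update. The next section shows that $\sqrt n$ is unavoidable for general non-smooth losses.

## 3 Lower Bounds for Randomized Algorithms

We need a stream in which work done for one checkpoint does not help with any other. We place many hard problems inside the same losses, and we attach to each problem a coordinate that switches it on. A feasible query can switch on at most one of them. A short batch of linear losses then pulls the minimizer toward each switch in turn.

Each hard problem uses the maximum of staggered affine functions due to Nemirovski and Yudin (1983). We smooth it by infimal convolution, as in Guzmán and Nemirovski (2015), and hide it in random directions, as in Woodworth and Srebro (2016).

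**Theorem 3.1.** *There is an absolute constant $M_0$ with the following property. Let $M\ge M_0$ and $n\ge8$, and let $\mathcal X$ be a ball of diameter $D$ in a sufficiently large dimension, polynomial in $n$ and $M$. Every algorithm that is $(\epsilon,1/3)$-accurate on all insertion-only streams satisfying Assumptions 2.1 and 2.2 has cost*

$$\Omega\Big(\sum_{t=1}^nq(t)\Big).$$

*This holds even if all $n$ losses may be queried from the start.*

By Markov's inequality, the bound also applies to algorithms with $\mathbb E\,\Delta_t(x_t)\le\epsilon/3$. Theorems 2.4 and 3.1 therefore determine the complexity of convex continual finite-sum minimization within a factor $O(\log^3M)$.

### 3.1 The Special Case Where Only the Averages Are Convex

For a single problem, SGD attains $O(\epsilon^{-2})$ as soon as the average loss is convex. The continual problem behaves differently.

**Theorem 3.2.** *There are absolute constants $C,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$ and $n\ge C\epsilon^{-2}\ln(1/\epsilon)$, and let $\mathcal X$ be the unit ball in dimension at least $1/\epsilon$. Consider insertion-only streams of losses that are $2$-smooth and $2$-Lipschitz on $\mathcal X$, such that every $F_t$ is convex. Every algorithm that is $(\epsilon,1/3)$-accurate on these streams has cost $\Omega(\epsilon^{-3})$.*

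Thus restarting SGD becomes optimal, up to logarithms, if we drop either the smoothness or the convexity of the individual losses.

## 4 Continual SPIDER for Non-Convex Losses

In this section $\mathcal X=\mathbb R^d$, and the goal is $\|\nabla F_t(x_t)\|\le\epsilon$.

**Assumption 4.1.** Every loss takes values in $[0,B]$, has an $L$-Lipschitz gradient, and satisfies $\|\nabla f\|\le G$.

A nonnegative $L$-smooth function satisfies $\|\nabla f\|^2\le2Lf$, so we may assume that $\epsilon\le G\le\sqrt{2LB}$. We use the normalized steps and the recursive estimator of Fang et al. (2018), and we treat a change of the data as one more kind of step. The changes in one epoch raise the objective by at most $B$ in total. Consequently, all checkpoints of the epoch share one budget of descent steps.

We keep the epochs of Section 2. In this section and Appendix C, the parameters are

$$H:=\frac{LB}{\epsilon^2},\quad w:=\max\Big\{1,\Big\lfloor\frac{N\epsilon}{16G}\Big\rfloor\Big\},\quad m:=\Big\lceil\min\Big\{\sqrt N,\frac G\epsilon\Big\}\Big\rceil,\quad\Lambda:=\ln\frac{200H}\delta,\quad b:=\lceil2432m\Lambda\rceil.$$

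> **Algorithm 2: Continual SPIDER (one epoch)**
>
> Maintain the output $x$ and an estimate $V$ of $N_t\nabla F_t(x)$. At each checkpoint except the first, make one data move. At every checkpoint, then make descent moves while $\|V\|>N_t\epsilon/2$, up to a total of $\lfloor64H\rfloor$ in the epoch. Refresh $V$ at the start of the epoch and after every $m$-th move.
>
> - *Data move.* Draw $b$ of the last $w$ updates uniformly with replacement. Add to $V$ the average of $\pm w\nabla f(x)$ over the draws, with sign $+$ for insertions and $-$ for deletions.
> - *Descent move.* Set $x'=x-\frac{\epsilon}{4L}V/\|V\|$. Add to $V$ the average of $N_t(\nabla f(x')-\nabla f(x))$ over $b$ draws $f\sim P_t$. Replace $x$ by $x'$.
> - *Refresh.* If $\sqrt N\le G/\epsilon$, compute $V$ exactly. Otherwise, let $V$ be the average of $N_t\nabla f(x)$ over $mb$ draws $f\sim P_t$.

**Theorem 4.2.** *Under Assumption 4.1, Algorithm 2 satisfies $\Pr[\|\nabla F_t(x_t)\|>\epsilon]\le\delta$ for every $t$. Its cost is*

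$$O\Big(\frac{LB}{\epsilon^2}\,\Lambda\sum_{t=1}^n\frac{\min\{\sqrt{N_t},\,G/\epsilon\}}{N_t}\Big).$$

**Comparison with SPIDER.** For insertions, this is $\tilde O(LB\epsilon^{-2}\min\{\sqrt n,G/\epsilon\})$. Up to logarithms, it equals the bound of Fang et al. (2018) for the single function $F_n$.

## References

- Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. STOC, 2017.
- H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. ICML, 2021.
- T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.
- H. Daneshmand, A. Lucchi, T. Hofmann. Starting small: Learning with adaptive sample sizes. ICML, 2016.
- C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC, 2010.
- C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
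- M. Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.
- C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. Journal of Complexity, 2015.
- R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.
- E. Jothimurugesan, A. Tahmasbi, P. Gibbons, S. Tirthapura. Variance-reduced stochastic gradient descent on streaming data. NeurIPS, 2018.
- I. Mavrothalassitis, S. Skoulakis, L. T. Dadi, V. Cevher. Efficient continual finite-sum minimization. ICLR, 2024. arXiv:2406.04731.
- A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. SIAM Journal on Optimization, 2009.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.
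- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability, 1994.
- D. Woodruff, S. Zhou. Tight bounds for adversarially robust streams and sliding windows via difference estimators. FOCS, 2021.
- B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
- L. Xiao, T. Zhang. A proximal stochastic gradient method with progressive variance reduction. SIAM Journal on Optimization, 2014.
- D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.

## A Proofs for Dyadic SVRG

We use three published results.

**(R1)** (Pinelis, 1994, Theorem 3.4, in Bernstein form.) Let $d_i$ be martingale differences in a Hilbert space. Suppose that $\|d_i\|\le a$ and $\sum_i\mathbb E_{i-1}\|d_i\|^2\le\sigma^2$ almost surely. Then

$$\Pr\Big[\Big\|\sum_id_i\Big\|\ge r\Big]\le2\exp\Big(-\frac{r^2}{2(\sigma^2+ar/3)}\Big).$$

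**(R2)** (Nemirovski et al., 2009.) Consider a convex objective on $\mathcal X$ with unbiased subgradients of norm at most $G$, and let $\Lambda\ge1$. After $O(M^2\Lambda)$ steps, averaged projected SGD is $\epsilon/2$-optimal with probability at least $1-e^{-\Lambda}$.

**(R3)** (Allen-Zhu, 2017, Theorem 2.1.) Consider an average of $N$ convex $L$-smooth functions plus a $\mu$-strongly convex proximal term. Katyusha reduces the expected optimality gap by a factor $\rho\ge2$ with $O((N+\sqrt{NL/\mu})\log\rho)$ gradient evaluations.

### A.1 Three Lemmas

**Lemma A.1.** *For $t,t'$ in the same epoch and $x\in\mathcal X$, we have $\Delta_t(x)\le\Delta_{t'}(x)+4M\epsilon|t-t'|/N$.*

*Proof.* Let $x^*$ minimize $F_t$ over $\mathcal X$. Every loss satisfies $|f(x)-f(x^*)|\le GD$. Hence

$$F_t(x)-F_t(x^*)\le F_{t'}(x)-F_{t'}(x^*)+2GD\cdot\mathrm{TV}(P_t,P_{t'}).$$

The claim follows from (2) and $GD=M\epsilon$. ∎

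Since $w-1\le N/(8M)$, a point that is $\epsilon/2$-optimal at time $t_k$ is $\epsilon$-optimal through time $t_k+w-1$. If $N\ge8M$, then $w\le N/(8M)$, so any gap grows by at most $\epsilon/2$ from one checkpoint to the next.

The next lemma is the variance bound of Xiao and Zhang (2014). We include its proof.

**Lemma A.2.** *If $L<\infty$, then for all $x,y\in\mathcal X$,*

$$\mathbb E_{f\sim P_t}\|\nabla f(x)-\nabla f(y)\|^2\le4L\big(\Delta_t(x)+\Delta_t(y)\big).$$

*Proof.* Let $x^*$ minimize $F_t$ over $\mathcal X$. Each loss is convex and $L$-smooth on $\mathbb R^d$, so

$$\|\nabla f(x)-\nabla f(x^*)\|^2\le2L\big(f(x)-f(x^*)-\langle\nabla f(x^*),x-x^*\rangle\big).$$

Since $\langle\nabla F_t(x^*),x-x^*\rangle\ge0$, the mean of the right side is at most $2L\Delta_t(x)$. The same holds for $y$. We conclude with $\|a-a'\|^2\le2\|a\|^2+2\|a'\|^2$. ∎

**Lemma A.3.** *Condition on the history before the inner loop at checkpoint $k$. Suppose that $\Delta_{t_k}(z_k)\le\epsilon$ and $\|v_k-\nabla F_{t_k}(z_k)\|\le\epsilon/(8D)$. Then $\Delta_{t_k}(x^k)\le\epsilon/2$ with probability at least $1-e^{-\Lambda}$.*

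*Proof.* Write $F=F_{t_k}$, $z=z_k$ and $a_i=\Delta_{t_k}(y_i)$, and let $x^*$ minimize $F$ over $\mathcal X$. The search direction at step $i$ is

$$g_i=\nabla F(y_i)+\xi_i+(v_k-\nabla F(z)),$$

where $\xi_i$ is $\nabla f(y_i)-\nabla f(z)$ minus its conditional mean. Smoothness gives $\|\xi_i\|\le2LD$, and Lemma A.2 gives $\mathbb E_i\|\xi_i\|^2\le4L(a_i+a_0)$.

Convexity and smoothness of $F$ imply

$$a_{i+1}\le\langle\nabla F(y_i),y_{i+1}-x^*\rangle+\tfrac L2\|y_{i+1}-y_i\|^2.$$

The optimality condition of the projection implies

$$2\eta\langle g_i,y_{i+1}-x^*\rangle\le\|y_i-x^*\|^2-\|y_{i+1}-x^*\|^2-\|y_{i+1}-y_i\|^2.$$

We combine these inequalities, using $\frac1{2\eta}-\frac L2\ge\frac1{4\eta}$ and $-\langle\xi_i,u\rangle-\frac1{4\eta}\|u\|^2\le\eta\|\xi_i\|^2$. This yields

$$a_{i+1}\le\frac{\|y_i-x^*\|^2-\|y_{i+1}-x^*\|^2}{2\eta}+\frac\epsilon8+Z_i,\qquad Z_i:=\eta\|\xi_i\|^2+\langle\xi_i,x^*-y_i\rangle.\tag{4}$$

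We have $|Z_i|\le2D\|\xi_i\|\le4LD^2$. Let $\lambda=1/(256LD^2)$. Then $\lambda|Z_i|\le1$, and

$$\mathbb E_iZ_i+\lambda\,\mathbb E_iZ_i^2\le(\eta+4\lambda D^2)\,\mathbb E_i\|\xi_i\|^2\le\frac{a_i+a_0}8.$$

Since $e^u\le1+u+u^2$ for $|u|\le1$, the process $\exp\big(\lambda\sum_{i<j}(Z_i-(a_i+a_0)/8)\big)$ is a supermartingale in $j$. By Markov's inequality, with probability at least $1-e^{-\Lambda}$,

$$\sum_{i<T}Z_i\le\frac18\sum_{i<T}(a_i+a_0)+256LD^2\Lambda.$$

We now sum (4), and use $a_0\le\epsilon$, $\Lambda\ge1$ and $D^2/(2\eta)=32LD^2$. We obtain

$$\frac78\sum_{i=1}^Ta_i\le288\kappa\epsilon\Lambda+\frac{T\epsilon}8+\frac{(T+1)\epsilon}8\le\frac{T\epsilon}{16}+\frac{3T\epsilon}8=\frac{7T\epsilon}{16}.$$

By convexity, $\Delta_{t_k}(x^k)\le\frac1T\sum_{i=1}^Ta_i\le\epsilon/2$. ∎

### A.2 Proof of Theorem 2.3

Note that $N>8\kappa\ge8M$. Let $A_k$ be the event that $\Delta_{t_i}(x^i)\le\epsilon/2$ for all $i\le k$. By (R2), $\Pr[A_0]\ge1-e^{-\Lambda}$.

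**Second moments.** Fix $k\ge1$, and put $\ell=\ell(k)$ and $p=p(k)$. On $A_{k-1}$, Lemma A.1 gives

$$\Delta_{t_k}(z_k)\le\epsilon,\qquad\Delta_{t_k}(z_p)\le\epsilon+\ell\epsilon/2.$$

By (2), a coupled pair satisfies $\Pr[f\ne f']\le2\ell w/N\le\ell/(4M)$. We split according to whether $f=f'$ and apply Lemma A.2:

$$\mathbb E\|\nabla f(z_k)-\nabla f'(z_p)\|^2\le4L\Big(2\epsilon+\frac{\ell\epsilon}2\Big)+4G^2\frac{\ell}{4M}\le11L\epsilon\ell.$$

The last step uses $G^2/M=G\epsilon/D\le L\epsilon$. This proves (3). At $k=0$, we have $\mathbb E\|\nabla f(z_0)\|^2\le G^2\le L\epsilon\,\ell(0)$, so the same bound holds there.

**The error along a path.** Each sample at checkpoint $k\ge1$ has conditional mean $\nabla F_{t_k}(z_k)-\nabla F_{t_p}(z_p)$. These means telescope along the path $k,p(k),p(p(k)),\dots,0$. The path has at most $J$ nodes, because $p$ clears one binary digit and $k<8M$. Therefore $e_k:=v_k-\nabla F_{t_k}(z_k)$ is the sum of the centered samples at the nodes $i$ of this path, each divided by $b\,\ell(i)$.

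Multiply the terms of node $i$ by the indicator of $A_{\max\{i-1,0\}}$. This indicator and the set $S_{t_i}$ are determined before those samples are drawn. We obtain martingale differences of norm at most $4G/b$, whose conditional second moments sum to at most $11JL\epsilon/b$. On $A_{k-1}$, their sum equals $e_k$.

Apply (R1) with $r=\epsilon/(8D)$. Since $G\le LD$, we have $\sigma^2+ar/3\le12JL\epsilon/b$. Hence

$$\Pr\Big[A_{k-1}\text{ and }\|e_k\|>\frac\epsilon{8D}\Big]\le2\exp\Big(-\frac b{1536J\kappa}\Big)\le2e^{-\Lambda}.$$

Together with Lemma A.3, this gives $\Pr[A_{k-1}\setminus A_k]\le3e^{-\Lambda}$. Thus $A_{K-1}$ fails with probability at most $3Ke^{-\Lambda}\le27Me^{-\Lambda}=\delta$. On $A_{K-1}$, every output of the epoch is $\epsilon$-optimal by Lemma A.1.

**Cost.** Each power of two contributes at most $K$ to $\sum_{k=1}^{K-1}\ell(k)$, so this sum is at most $KJ$. The number of calls is therefore

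$$O(M^2\Lambda+bM+bKJ+KT)=O(M\kappa J^2\Lambda),$$

where we used $K\le9M$ and $M\le\kappa$. ∎

### A.3 Proof of Theorem 2.4

We first bound the cost of solving one checkpoint from scratch. Fix a starting point $\bar x\in\mathcal X$. Apply (R3) with the proximal term equal to $\frac{\epsilon}{4D^2}\|x-\bar x\|^2$ on $\mathcal X$ and to $+\infty$ elsewhere. All query points then lie in $\mathcal X$. The proximal term is at most $\epsilon/4$ on $\mathcal X$, and the initial gap is at most $GD$.

After $O((N+\sqrt{N\kappa})\Lambda)$ calls, the expected regularized gap is at most $\epsilon e^{-\Lambda}/4$. By Markov's inequality, the result is $\epsilon/2$-optimal with probability at least $1-e^{-\Lambda}$. Together with (R2), this shows that the cheaper solver uses

$$O\big(\Lambda\min\{M^2,\,N+\sqrt{N\kappa}\}\big)$$

calls. This is $O(\Lambda c(N))$ whenever $N\le8\kappa$ or $\kappa>M^2$. In the remaining case, $c(N)=\kappa$ and Theorem 2.3 applies.

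In all cases, an epoch fails with probability at most $\delta$, and it costs

$$O\big(\min\{N,M\}\,c(N)J^2\Lambda\big)=O\big(Nq(N)J^2\Lambda\big).$$

The epochs depend only on the sizes $N_t$, so the accuracy claim follows.

The function $q$ varies by at most a constant factor on $[N/2,3N/2]$. Hence, for a complete epoch, $Nq(N)=O(\sum_tq(N_t))$, where $t$ ranges over that epoch. The last epoch may be incomplete. If it starts at time $s$, then $s\ge N$, and we charge it to the $\lceil N/2\rceil$ times ending at $s$. The sizes at those times also lie in $[N/2,3N/2]$. Each time is charged at most twice. ∎

## B Proofs for the Lower Bounds

In this appendix, $x^{(j)}$ is the $j$-th coordinate of $x$, and $\mathbf e_j$ is the corresponding basis vector.

### B.1 The Hard Stream

Rescaling $x$ preserves $M$ and $\kappa$, so let $\mathcal X$ be the unit ball. Then $G=M\epsilon/2$ and $L=\kappa\epsilon/4$. If $\kappa>M^4$, we decrease $L$ until $\kappa=M^4$. This shrinks the function class and does not change $c$ or $q$. We take $M_0=2^{27}$.

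For each power of two $N$ with $4\le N\le n/2$, the stream has one *phase*, which occupies the times $N+1,\dots,2N$. Every loss not specified below is zero. Put $\kappa'=2^{-27}\kappa$ and $M'=2^{-27}M^2$. The parameters of a phase are

$$m=\lfloor\min\{N/2,\kappa',M'\}\rfloor,\qquad r=\big\lfloor\min\{\sqrt{\kappa'/m},\,M'/m\}\big\rfloor,$$

$$h=\frac1{\sqrt{mr}},\qquad\beta=\frac h{64r},\qquad g=\frac{2^{12}\epsilon}h,\qquad W=64N\epsilon,\qquad w=\Big\lceil\frac WG\Big\rceil,\qquad R=\Big\lfloor\frac N{4w}\Big\rfloor.$$

We have $m,r\ge1$. The inequalities $mr\le M'$ and $mr^2\le\kappa'$ give

$$\sqrt2\,g\le G,\qquad 2g/L\le\beta/4.\tag{5}$$

Moreover, $mr\ge\frac12\min\{\sqrt{m\kappa'},M'\}=\Omega(c(N))$. Since $w=\lceil128N/M\rceil$, either $w=1$ and $R=N/4$, or $w\le256N/M$ and $R\ge M/2048$. Therefore

$$Rmr=\Omega(Nq(N)).\tag{6}$$

The phase has $R$ *batches*. Every batch $j$, over all phases, has its own coordinate $x^{(j)}$. It also has *hidden vectors* $u_{ijl}$ for $1\le i\le m$ and $1\le l\le r$. All hidden vectors are independent and uniform on $\{\pm1/\sqrt{d'}\}^{d'}$. They lie in one further block of $d'$ coordinates.

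Define the affine *pieces*

$$\pi_{ijl}(x)=h\big(x^{(j)}-\tfrac34\big)-\langle u_{ijl},x\rangle-l\beta.$$

For $1\le i\le m$, and with $j$ ranging over the batches of the phase, define

$$\phi_i(x)=g\max\Big\{0,\max_{j,l}\pi_{ijl}(x)\Big\},\qquad f_i(x)=\min_{y\in\mathbb R^d}\Big\{\phi_i(y)+\frac L2\|y-x\|^2\Big\}.$$

Every piece is $\sqrt2$-Lipschitz. Hence the *base loss* $f_i$ is convex, $L$-smooth and $\sqrt2g$-Lipschitz, and $0\le f_i\le\phi_i$. Its gradient is $L(x-y)$, where $y$ is the minimizer above. In particular, $\|y-x\|\le\sqrt2g/L$, so (5) gives

$$|\pi(y)-\pi(x)|\le\beta/4\quad\text{for every piece }\pi\text{ of }\phi_i.\tag{7}$$

Inequality (7) also holds if $y$ is computed after removing some pieces from $\phi_i$.

The first half of the phase contains $\lfloor N/(2m)\rfloor\ge N/(4m)$ copies of each $f_i$. The second half contains the batches. Batch $j$ consists of $w$ copies of $-(W/w)x^{(j)}$, followed by $w$ copies of $(W/w)x^{(j)}$. The batches fit because $2wR\le N/2$. All losses satisfy Assumptions 2.1 and 2.2.

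Let $\tau_j\le2N$ be the time at which the first half of batch $j$ ends. Earlier batches have cancelled by then, so

$$\tau_jF_{\tau_j}(x)=\big(\text{sum of the base losses inserted so far}\big)(x)-Wx^{(j)}.\tag{8}$$

Let $U$ be the total number of hidden vectors. Let $\zeta=\beta_{\min}/(4U)$, where $\beta_{\min}$ is the smallest value of $\beta$ over the phases.

### B.2 Two Lemmas

Fix an algorithm of cost $Q\le U$. We run it against a simulated oracle, allowing at most $Q$ calls. Initially, no hidden vector is *revealed*. Zero and linear losses are answered truthfully. A query to a copy of $f_i$ at $x$ is handled in two steps.

1. Since $\|x\|\le1$, at most one batch $j$ of the phase has $x^{(j)}>3/4$. If there is one, reveal the first unrevealed vector among $u_{ij1},\dots,u_{ijr}$, if any remains.
2. Answer as though $\phi_i$ contained only the constant $0$ and the pieces whose vectors are revealed.

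Let $E$ be the event that both of the following hold:

- Distinct hidden vectors satisfy $|\langle u,u'\rangle|\le\zeta$.
- Every query or output $x$ of the simulated run satisfies $|\langle u,x\rangle|\le\zeta$ for every $u$ that was unrevealed when $x$ was chosen.

**Lemma B.1.** *For a suitable $d'=O(\zeta^{-2}\log(Un))$, we have $\Pr[E]\ge3/4$. On $E$, the simulated run coincides with the real run.*

*Proof.* Condition on the random seed of the algorithm. The simulated history depends only on the revealed vectors, and it determines which vector is revealed next. Thus, given the history, the unrevealed vectors remain independent and uniform. By Hoeffding's inequality, each of the at most $U(U+Q+n)$ conditions in $E$ fails with probability at most $2e^{-d'\zeta^2/2}$. A union bound proves the first claim.

Assume $E$, and consider a query to $f_i$ at $x$. Let $\tilde\phi\le\phi_i$ be the function used by the simulation, and let $y$ minimize $\tilde\phi(\cdot)+\frac L2\|\cdot-x\|^2$. By (7) and $E$, every piece that was unrevealed before this query satisfies

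$$\big|\pi_{ijl}(y)-h(x^{(j)}-\tfrac34)+l\beta\big|\le\beta/2.\tag{9}$$

Take a piece $\pi_{ijl}$ that is still unrevealed after the query. If $x^{(j)}\le3/4$, then (9) gives $\pi_{ijl}(y)<0$. Otherwise, this query revealed some $u_{ijl'}$ with $l'<l$, and (9) gives $\pi_{ijl}(y)\le\pi_{ijl'}(y)$.

It follows that $\phi_i(y)=\tilde\phi(y)$. Since $\phi_i\ge\tilde\phi$ everywhere, $y$ also minimizes $\phi_i(\cdot)+\frac L2\|\cdot-x\|^2$. The simulated value and gradient are therefore the true ones. ∎

**Lemma B.2.** *Suppose that $E$ holds and the output at time $\tau_j$ is $\epsilon$-optimal. Then at least $mr/2$ hidden vectors of batch $j$ were revealed before this output was chosen.*

*Proof.* Let $x^\circ=\frac78\mathbf e_j+\frac h8\sum_{i,l}u_{ijl}$. On $E$,

$$\|x^\circ\|^2\le\frac{49}{64}+\frac{1+mr\zeta}{64}\le1.$$

A piece of batch $j$ has value at most $\frac h8-(\frac h8-U\zeta)-\beta\le0$ at $x^\circ$. A piece of any other batch, in any phase, has value at most $U\zeta-\beta_{\min}\le0$. Hence all base losses vanish at $x^\circ$, and (8) gives $\tau_jF_{\tau_j}(x^\circ)=-7W/8$.

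Let $x$ be the output. Since it is $\epsilon$-optimal,

$$\tau_j\big(F_{\tau_j}(x)-F_{\tau_j}(x^\circ)\big)\le2N\epsilon.\tag{10}$$

Base losses are nonnegative. If $x^{(j)}\le13/16$, then the left side of (10) is at least $W/16=4N\epsilon$, which is impossible. Thus $x^{(j)}>13/16$.

Call an index $i$ *incomplete* if some $u_{ijl}$ is unrevealed. For such an index, (7) and $E$ give

$$f_i(x)\ge g\Big(\pi_{ijl}(x)-\frac\beta4\Big)\ge g\Big(\frac h{16}-r\beta-\frac\beta2\Big)\ge\frac{gh}{32}=128\epsilon.$$

If more than $m/2$ indices were incomplete, then the left side of (10) would be at least

$$\frac m2\cdot\frac N{4m}\cdot128\epsilon-\frac W8=8N\epsilon,$$

a contradiction. Hence at least $m/2$ indices have all $r$ vectors revealed. ∎

### B.3 Proof of Theorem 3.1

We show that $Q\ge U/8$, and may assume $Q\le U$. The algorithm is accurate on each fixed stream, and hence on our random stream. By Lemmas B.1 and B.2, each batch has at least half of its vectors revealed with probability at least $2/3-1/4>1/4$. The expected number of revealed vectors is therefore at least $U/8$. Each call reveals at most one vector, so $Q\ge U/8$.

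By (6), $U=\Omega(\sum_NNq(N))$, where $N$ ranges over the phases. Every $t\le n$ is within a factor $4$ of some such $N$, and then $q(t)=\Theta(q(N))$. Hence $U=\Omega(\sum_{t\le n}q(t))$.

The argument never restricts when a loss may be queried. The dimension is at most $n+d'$, which is polynomial in $n$ and $M$. ∎

### B.4 Proof of Theorem 3.2

Define

$$a=\lceil\epsilon n\rceil,\qquad n'=\lfloor n/2\rfloor,\qquad\theta=\frac{1602a}{n'},\qquad R=\Big\lfloor\frac{n-n'-a}{48a}\Big\rfloor.$$

For small $\epsilon_0$, we have $\theta=O(\epsilon)\le1/2$ and $\Omega(1/\epsilon)\le R\le1/\epsilon$. Let $\psi(u)=\max\{u-3/4,0\}^2$. The stream consists of the following losses, padded with zeros.

1. First come $a$ copies of $\|x\|^2$.
2. Next come $f_i(x)=\sum_{j\le R}s_{ij}\psi(x^{(j)})$ for $i=1,\dots,n'$, with independent signs $s_{ij}$.
3. Finally, for each $j\le R$, there are $24a$ copies of $-x^{(j)}$, followed by $24a$ copies of $x^{(j)}$.

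Under the law $\mathbb P_0$, all signs have mean zero. Under $\mathbb P_j$, the signs in column $j$ have mean $\theta$, and the others have mean zero. At any point of $\mathcal X$, at most one coordinate exceeds $3/4$. Hence all losses are $2$-smooth and $2$-Lipschitz on $\mathcal X$, and one call reveals at most one sign.

Call the stream *good* if every partial sum of every column is within $a$ of its mean. By Hoeffding's maximal inequality, under each law the stream fails to be good with probability at most $2Re^{-a^2/n}$. This is at most $0.01$ when $C$ is large. In a good stream, all partial sums are at least $-a$. The function $au^2+\sigma\psi(u)$ is convex for $\sigma\ge-a$, so every $F_t$ is convex.

Let $\sigma_j=\sum_is_{ij}$, and let $\tau_j$ be the time of the last copy of $-x^{(j)}$. Then

$$\Phi(x):=\tau_jF_{\tau_j}(x)=a\|x\|^2+\sum_{j'}\sigma_{j'}\psi(x^{(j')})-24a\,x^{(j)}.$$

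An $\epsilon$-optimal output minimizes $\Phi$ within $a$. Assume that the stream is good.

**Case 1: the law is $\mathbb P_0$.** We have $\Phi(\mathbf e_j)\le a+a/16-24a$. Every feasible $x$ with $x^{(j)}\le7/8$ has $\Phi(x)\ge-a/16-21a>\Phi(\mathbf e_j)+a$. Thus an accurate output has $x^{(j)}>7/8$.

**Case 2: the law is $\mathbb P_j$.** Now $\sigma_j\ge1601a$. Every feasible $x$ with $x^{(j)}>7/8$ has $\Phi(x)\ge1601a/64-24a>\Phi(0)+a$. Thus an accurate output has $x^{(j)}\le7/8$.

Consequently, the laws of the transcript under $\mathbb P_0$ and $\mathbb P_j$ are at total variation distance at least $1/3-0.02>0.3$. Here we stop the algorithm after $Q$ calls on streams that are not good, where $Q$ is its cost.

Let $Q_j$ be the number of distinct signs of column $j$ that are revealed. Pinsker's inequality and the chain rule for relative entropy give

$$2(0.3)^2\le\mathbb E_0[Q_j]\cdot\tfrac12\ln\frac1{1-\theta^2}\le\theta^2\,\mathbb E_0[Q_j].$$

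Summing over $j$ yields $Q\ge0.18R/\theta^2=\Omega(\epsilon^{-3})$. ∎

## C Proof of Theorem 4.2

Fix an epoch. Since $1\le G/\epsilon\le G^2/\epsilon^2\le2H$, we have $H\ge1/2$ and $m\le4H$. There are at most $16G/\epsilon\le32H$ data moves, and hence at most $96H$ moves in all.

**Tracking error.** Fix the index of a move. After this move and any refresh that follows it, $V-N_t\nabla F_t(x)$ is a sum of at most $2mb$ martingale differences. They come from the last refresh and the moves made since. Their norms are bounded as follows.

- For a sampled refresh, the bound is $2N_tG/(mb)\le3N\epsilon/b$, because $m\ge G/\epsilon$ in that case.
- For a descent move, the bound is $2N_tL\cdot\frac\epsilon{4L}\cdot\frac1b\le3N\epsilon/(4b)$.
- A data move is exact if $w=1$. Otherwise, the bound is $2wG/b\le N\epsilon/(8b)$.

Apply (R1) with $a=3N\epsilon/b$, $\sigma^2=18mN^2\epsilon^2/b$ and $r=N\epsilon/8$. The error exceeds $N\epsilon/8$ with probability at most $2e^{-b/(2432m)}\le2e^{-\Lambda}$. The same bound holds for the initial refresh.

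There are at most $96H+1\le98H$ estimates, and $N_t\ge N/2$. Hence, with probability at least $1-\delta$, every estimate used in the epoch satisfies

$$\|V/N_t-\nabla F_t(x)\|\le\epsilon/4.$$

We assume this from now on.

**Number of descent moves.** If $\|V\|>N_t\epsilon/2$, then a descent move gives

$$F_t(x')\le F_t(x)-\frac\epsilon{4L}\Big(\frac\epsilon2-\frac\epsilon4\Big)+\frac L2\Big(\frac\epsilon{4L}\Big)^2=F_t(x)-\frac{\epsilon^2}{32L}.$$

The current objective value starts at no more than $B$ and is never negative. By (2), all changes of the data in the epoch raise it by at most $B\cdot\frac2N\cdot\frac N2=B$. Thus at most $2B\cdot32L/\epsilon^2=64H$ descent moves can be requested, and the cap never blocks one.

It follows that $\|\nabla F_t(x)\|\le3\epsilon/4$ at the end of each checkpoint. By (2), the gradient changes by at most $2G\cdot2(w-1)/N\le\epsilon/4$ before the next checkpoint. All outputs of the epoch are therefore $\epsilon$-stationary.

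**Cost.** A move makes at most $2b$ calls. A refresh makes at most $mb$ calls, since an exact refresh needs $N_t\le3m^2/2\le mb$. The epoch therefore costs at most

$$192Hb+(1+96H/m)\,mb=O(Hm\Lambda).$$

Charging the epochs to the updates as in Section A.3 proves the stated bound. ∎
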